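# Private Evolution for Rotation-Invariant Lipschitz IPMs: Degree Two Is the Limit, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Evolution (PE) builds differentially private (DP) synthetic data by repeatedly selecting among public variations of a candidate dataset. Recent work asks which integral probability metrics (IPMs) it can optimize efficiently. We answer this question, under cryptographic assumptions, for every rotation-invariant class $\mathcal F$ of 1-Lipschitz queries on the unit ball of $\mathbb R^d$. Let $\tau(\mathcal F)$ be the largest uniform distance of a query from the quadratic polynomials on a sphere centered at the origin. We give one polynomial-time PE algorithm, with Gaussian variations and no knowledge of $\mathcal F$, whose expected error on $n$ records is at most $4\tau(\mathcal F)+\widetilde O(d^{3/2}/(n\varepsilon))$ for $\varepsilon<1$. Our main result is that the first term is unavoidable up to logarithmic factors. Suppose that subexponentially secure one-way functions exist, $\mathrm{polylog}(n)\le d\le n$, and $\delta\le 1/(10n)$. Then every polynomial-time DP algorithm that outputs records in the ball, by evolution or otherwise, has worst-case error at least $\tau(\mathcal F)/\mathrm{polylog}(n)-1/n$. Ordinary one-way functions give a dichotomy for classes that are nested across dimensions: a polynomial error rate is attainable in polynomial time exactly when every query is quadratic on every centered sphere. The proof rests on an inverse theorem in approximation theory, which locates a large cubic harmonic inside any Lipschitz function that is far from quadratic on a sphere.

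## 1 Introduction

A DP synthetic dataset $S'$ is meant to stand in for a sensitive dataset $S$ in later analyses. If those analyses are described by a class $\mathcal F$ of queries, the quality of the substitute is measured by the IPM $D_{\mathcal F}(S,S')=\sup_{f\in\mathcal F}|f(S)-f(S')|$, where $f(S)$ is the average of $f$ over $S$.

Taking all 1-Lipschitz queries gives the Wasserstein distance $W_1$, whose private rate $(n\varepsilon)^{-1/d}$ is uninformative in high dimension (Boedihardjo et al., 2024). Smaller classes have much better rates. Examples include sparse queries, smooth queries and one-dimensional projections (Donhauser et al., 2024; Ding et al., 2026; Rosenblatt et al., 2026). The algorithms behind these rates, however, contain a fitting step that is expensive when $d$ is large.

Private Evolution (Lin et al., 2023) replaces fitting with rounds of variation and selection, and it converges in $W_1$ (González Lara et al., 2026). Anonymous (2026) began its study for other IPMs. That paper shows that selecting directly on the target IPM can stall, repairs this for linear queries with a surrogate objective, and proves that reconstruction is NP-hard for two quadratic queries on a box. It ends by asking which query classes have both a surrogate compatible with the variations and an efficient reconstruction procedure.

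We study classes that are invariant under rotations, as Gaussian variations are. These include sliced and max-sliced Wasserstein distances, maximum mean discrepancy (MMD) with a Gaussian kernel, Euclidean clustering costs, and losses of linear predictors. For them, the question has a quantitative form:

*Given a rotation-invariant IPM, how small an error can PE reach in polynomial time, and can any other private algorithm do better?*

One number governs the answer. For a query $f$ on the unit ball, let

$$\tau(f):=\max_{0\le r\le1}\ \min_{\deg q\le2}\ \max_{\|x\|=r}|f(x)-q(x)|,\qquad \tau(\mathcal F):=\sup_{f\in\mathcal F}\tau(f).$$

Our main result, Theorem 3.1, applies to every 1-Lipschitz $f$ with $\tau(f)\ge1/n$. It assumes subexponentially secure one-way functions, $\mathrm{polylog}(n)\le d\le n$, and standard privacy parameters. It states that every polynomial-time DP synthesizer with outputs in the ball is biased by $\tau(f)/\mathrm{polylog}(n)$ on some rotation of $f$ and some dataset. The query need not have any algebraic structure. It may be a kink, a narrow bump or a rapid oscillation, and it may behave differently at each radius.

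Theorem 4.1 is the unconditional counterpart. A single PE algorithm answers all 1-Lipschitz queries simultaneously, each with error $4\tau(f)+\widetilde O(d^{3/2}/(n\varepsilon))$. Under the assumptions above, it is therefore optimal up to a polylogarithmic factor for every rotation-invariant class whose $\tau(\mathcal F)$ exceeds the noise term.

Several consequences follow under the same assumptions (Section 5). The efficient error for Gaussian MMD with bandwidth $\sigma\ge1$ is $\sigma^{-3}$, up to logarithms and the noise term. In sliced Wasserstein distance, no efficient method improves the trivial worst-case bound $2/\sqrt d$ by more than a polylogarithmic factor. The costs $\|x-c\|^p$, for $p\ge1$, can be preserved efficiently at a polynomial rate exactly when $p\in\{2,4\}$.

### 1.1 Related work

**Theory of Private Evolution.** Lin et al. (2023) and González Lara et al. (2026) analyze PE in Wasserstein distance. McMillan et al. (2026) replace the ambient dimension by intrinsic parameters, under assumptions on the domain and the variations. The evolution barriers of Anonymous (2026) are unconditional, but they concern direct evolution of one record on specially constructed queries. Our lower bound needs a cryptographic assumption. In return, it covers every efficient choice of surrogate, variation mechanism and population, and every rotation-invariant Lipschitz class.

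**Hardness of DP synthetic data.** The use of digital signatures against private synthesis is due to Dwork et al. (2009) and Ullman & Vadhan (2011), and the last step of our proof is their argument. Boedihardjo et al. (2022, Remark 5.16) rule out polynomial rates for the average error of Boolean marginals. Ghazi et al. (2026b) study fixed-parameter algorithms for structured workloads. The closest result on the ball is by Ghazi et al. (2026a), who prove hardness for 3-means costs at accuracy $\Theta(d^{-2})$ and leave 2-means open. These lower bounds exploit the form of particular queries. We know of no earlier characterization of the efficient error for all rotation-invariant Lipschitz classes.

**Tools.** We use the quadratic Whitney inequality of Brudnyi & Kalton (2000) and the classical method of measuring smoothness along a heat semigroup. Our circuit encoding is a version, with an explicit decoder, of the NP-hardness of cubic optimization on the sphere (Nesterov, 2003; Hillar & Lim, 2013). The algorithm combines the tree mechanism (Dwork et al., 2010; Chan et al., 2011), a rank-one decomposition in the style of Sturm & Zhang (2003), and the Gaussian contraction argument of the PE papers above.

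## 2 Notation and problem setup

Records lie in the closed unit ball $\mathbb B\subset\mathbb R^d$, and $\mathbb S^{k-1}$ is the unit sphere of $\mathbb R^k$. *Quadratic* means of degree at most two. For a continuous function $g$ on a unit sphere, $E_2(g)$ is its uniform distance from the quadratic polynomials. Thus $\tau(f)=\max_rE_2(f(r\,\cdot))$, and $\tau(f)\le1$ when $f$ is 1-Lipschitz. A class is *rotation invariant* if it is closed under $f\mapsto f\circ U$ for $U\in SO(d)$. The letters $c,C$ denote positive constants that may change between occurrences.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(\bar S)\in\mathcal E]+\delta$ for every event $\mathcal E$, whenever $\bar S$ is obtained from $S$ by replacing one record.

**Private synthetic data.** A *synthesizer* maps $S\in\mathbb B^n$ to a finite dataset in $\mathbb B$, possibly with probability weights. For lower bounds, we model it as a randomized Boolean circuit, which may depend on the query class. Its size includes its outputs. It only has to accept inputs with $60\lceil\log_2n\rceil$ fractional bits per coordinate. As is customary, we describe our own algorithm using real arithmetic and Gaussian samples.

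**Evolution algorithms.** We use the Gaussian model of Anonymous (2026). The pool $\mathrm{Variations}(S_t)$ contains every $y\in S_t$, together with $y+\sigma_\ell\xi$ for each prescribed scale $\sigma_\ell$ and a fresh $\xi\sim N(0,I_d)$. Our algorithm selects every record of $S_{t+1}$ from the projected pool $\Pi_{\mathbb B}(\mathrm{Variations}(S_t))$.

**Cryptographic assumptions.** One-way functions are assumed secure against polynomial-size circuits. They are *subexponentially secure* if, for some $c>0$ and all large input lengths $\kappa$, circuits of size $2^{\kappa^c}$ invert them with probability at most $2^{-\kappa^c}$.

One-way functions yield a stateless, perfectly correct signature scheme for $\kappa$-bit messages, with $\mathrm{poly}(\kappa)$-time algorithms and deterministic verification (Rompel, 1990; Goldreich, 2004, Chapter 6). A polynomial-size circuit with the verification key and a signing oracle has negligible probability of signing an unqueried message. The reductions have polynomial overhead, so subexponential security extends this guarantee to circuits of size $2^{\kappa^{c'}}$ for some $c'>0$.

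## 3 Non-quadratic queries are hard in some orientation

The following theorem bounds the bias on one fixed query, so it also bounds the expected IPM error of any class containing the rotations of $f$. All proofs for this section are in Appendix A.

**Theorem 3.1** (Distance from quadratics forces bias). *Assume subexponentially secure one-way functions. There is a constant $C$ such that the following holds for every $a\ge1$ and all $n\ge n_0(a)$. Let*

$$(\log n)^C\le d\le n,\qquad \varepsilon\le\log n,\qquad \delta\le\frac1{10n}.$$

*Let $\mathcal A$ be an $(\varepsilon,\delta)$-DP synthesizer of size at most $n^a$, and let $f:\mathbb B\to\mathbb R$ be 1-Lipschitz with $\tau(f)\ge1/n$. Then there are $S\in\mathbb B^n$ and $U\in SO(d)$ such that*

$$\big|\mathbb E\,(f\circ U)(\mathcal A(S))-(f\circ U)(S)\big|\ \ge\ \frac{\tau(f)}{(\log n)^C}.$$

*Assuming only one-way functions, the same holds with both occurrences of $(\log n)^C$ replaced by $n^\eta$, for every fixed $\eta\in(0,1)$ and all $n\ge n_0(a,\eta)$.*

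The proof assembles a signature verifier from rotations of $f$. Let $\mathcal H_k$ be the space of homogeneous harmonic cubic polynomials on $\mathbb R^k$, with the $L^2$ inner product of the uniform probability measure on $\mathbb S^{k-1}$. Its dimension is $N\le k^3$.

For $k<d$, write $y\in\mathbb B$ as $(u,w)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $\pi_y$ be the orthogonal projection onto $\mathcal H_k$ of the function $z\mapsto f(\|u\|z,w)$, and set

$$\beta_k(f):=\max_{y\in\mathbb B}\|\pi_y\|_2.$$

The main step shows that a failure to be quadratic, at any frequency, is visible in degree exactly three on some smaller sphere.

**Proposition 3.1** (Inverse theorem for cubic harmonics). *Let $3\le k<d$, and let $f:\mathbb B\to\mathbb R$ be 1-Lipschitz with $\tau=\tau(f)>0$. For some $U\in SO(d)$ and an absolute constant $c$,*

$$\beta_k(f\circ U)\ \ge\ \frac{c\,\tau}{k^{32}\log^5(2d/\tau)}.$$

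The bound is nearly linear in $\tau$ and loses only logarithms in $d$. This is what allows the lower bound to match the algorithm of Section 4.

Next, one cubic component can be converted into any other by a signed average of rotations. For $U\in SO(k)$, write $f_U(u,w):=f(Uu,w)$.

**Lemma 3.1** (Rotations generate every harmonic cubic). *Let $3\le k<d$, let $f$ be continuous, and suppose $\beta=\beta_k(f)>0$ is attained at $(u^\star,w^\star)$. For every $H\in\mathcal H_k$ with $|H|\le1$ on $\mathbb S^{k-1}$, there is a weight $\omega:SO(k)\to[-N,N]$ such that the Haar average $\Phi=\mathbb E_U[\omega(U)f_U]$ satisfies*

$$\Phi(\|u^\star\|z,w^\star)=\beta H(z)\quad(z\in\mathbb S^{k-1}),\qquad |\Phi(u,w)|\le\beta\,|H(u/\|u\|)|\quad(u\ne0),$$

*and $\Phi(0,w)=0$.*

The inequality holds throughout the ball. A synthesizer therefore gains nothing by moving records to other radii or into unused coordinates. Finally, harmonic cubics can verify computations.

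**Lemma 3.2** (A cubic verifier). *Let $\mathcal C$ be a NAND circuit with $s$ wires, counting inputs. Put $k=(s+1)(s+3)$ and $\gamma=10^{-7}/k$. There are $H\in\mathcal H_k$ with $|H|\le1$ on $\mathbb S^{k-1}$, and polynomial-time maps $\mathrm{Enc}$ and $\mathrm{Dec}$, such that:*

1. *If $\mathcal C$ accepts $v$, then $\mathrm{Enc}(v)\in\mathbb S^{k-1}$ and $H(\mathrm{Enc}(v))=1$.*
2. *If $z\in\mathbb S^{k-1}$ and $|H(z)|\ge1-\gamma$, then $\mathcal C$ accepts $\mathrm{Dec}(z)$.*

*The decoder reads only the signs of the coordinates of $z$.*

The hard dataset consists of encoded signatures of random messages. Each record maximizes $\Phi$, so an accurate output must contain a record that decodes to a valid signature. A new message would be a forgery, and repeating an old message would violate privacy.

## 4 A private evolution algorithm for all Lipschitz queries

Theorem 3.1 leaves room to preserve the first two moments at each radius. We now do so with PE. Section 4.1 treats reconstruction on one sphere, and Section 4.2 handles all radii together.

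### 4.1 Warm-up: reconstruction on a sphere

Index the coordinates of $\mathbb R^{d+1}$ from zero, and let $J=\mathrm{diag}(-1,1,\dots,1)$. For a unit vector $u$, the vector $v=(1,u)$ satisfies $v^\top Jv=0$. This single constraint and positive semidefiniteness describe all moment matrices on the sphere, which is why the hardness of reconstruction on a box does not apply.

**Lemma 4.1.** *If $M\succeq0$ and $\mathrm{tr}(JM)=0$, then one can compute in polynomial time at most $2(d+1)$ unit vectors $u_l$ and weights $p_l\ge0$ with $M=\sum_lp_l(1,u_l)(1,u_l)^\top$.*

### 4.2 Private moment matching across radii

For $x\in\mathbb B$, define its shell $i(x)=\max\{1,\lceil n\|x\|\rceil\}$, its direction $u(x)=x/\|x\|$ with $u(0)=e_1$, and $v(x)=(1,u(x))$. Let

$$M_i(S):=\frac1n\sum_{x\in S:\ i(x)=i}v(x)v(x)^\top,\qquad i=1,\dots,n.$$

This sequence belongs to

$$\mathcal K:=\Big\{(M_i)_{i\le n}:\ M_i\succeq0,\ \ \mathrm{tr}(JM_i)=0,\ \ \sum_i(M_i)_{00}=1\Big\}.$$

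---

**Algorithm 1** Private shell-moment evolution

**Require:** $S\in\mathbb B^n$, privacy parameters $(\varepsilon,\delta)$, and any public $S_0\in\mathbb B^m$ with $m=2(d+1)n^2$.

1. Set $h=1+\lfloor\log_2n\rfloor$ and $\varsigma=8\sqrt{h\log(2/\delta)}/(n\varepsilon)$. For each dyadic interval $I\subseteq\{1,\dots,n\}$, release $\sum_{i\in I}M_i(S)$ with independent $N(0,\varsigma^2)$ noise in each entry.
2. For each $i$, add at most $h$ of these releases to form an estimate $\widehat C_i$ of $\sum_{j\le i}M_j(S)$.
3. Choose $(M_i')\in\mathcal K$ minimizing $\max_i\|\sum_{j\le i}M_j'-\widehat C_i\|_{\mathrm{op}}$ to within $1/n$.
4. Apply Lemma 4.1 to each $M_i'$ and place its weighted points at radius $i/n$. Round the weights up or down to multiples of $1/m$, preserving their sum. This gives a list of *anchors* $z_1,\dots,z_m$.
5. Set $T=\lceil800d\log(2n)\rceil$ and $\sigma_\ell=2^{1-\ell}/(20d)$ for $0\le\ell\le\lceil\log_2n\rceil+1$.
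6. For $t=0,\dots,T-1$, let the $j$th record of $S_{t+1}$ be the point of $\Pi_{\mathbb B}(\mathrm{Variations}(S_t))$ nearest to $z_j$.
7. Return $S_T$.

---

Step 6 is a nearest-neighbor PE update in which the anchors cast the votes. Its surrogate is the average distance from the records to their anchors. The anchors already form an accurate private dataset. The evolution stage shows that requiring every output record to come from the variation pool costs only $O(1/n)$ additional error.

**Theorem 4.1** (One evolution for all queries). *Let $n,d\ge2$, $0<\varepsilon<1$ and $0<\delta<1/2$. Algorithm 1 is $(\varepsilon,\delta)$-DP and runs in polynomial time. For every $S$ and $S_0$,*

$$\mathbb E\sup_{f\ 1\text{-Lipschitz}}\Big(|f(S)-f(S_T)|-4\tau(f)\Big)\ \le\ \Gamma:=\frac{C\,(d\log n)^{3/2}\sqrt{\log(1/\delta)}}{n\varepsilon},$$

*where $C$ is an absolute constant.*

Appendix A.5 proves Lemma 4.1 and Theorem 4.1.

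## 5 Polynomial rates stop at degree two

Combining the two theorems determines the efficient error whenever $\tau(\mathcal F)\ge\Gamma$.

**Corollary 5.1** (Near-optimality for every invariant class). *Assume subexponentially secure one-way functions. There is a constant $C$ such that the following holds for every $a\ge1$ and all $n\ge n_0(a)$. Let $(\log n)^C\le d\le n$, $0<\varepsilon<1$ and $0<\delta\le1/(10n)$. For every rotation-invariant class $\mathcal F$ of 1-Lipschitz queries, and every $(\varepsilon,\delta)$-DP synthesizer $\mathcal A$ of size at most $n^a$,*

$$\sup_S\mathbb E\,D_{\mathcal F}(S,S_T)\le4\tau(\mathcal F)+\Gamma,\qquad \sup_S\mathbb E\,D_{\mathcal F}(S,\mathcal A(S))\ge\frac{\tau(\mathcal F)}{(\log n)^C}-\frac1n.$$

Call a sequence $(\mathcal F_d)_{d\ge2}$ *nested* if every query in $\mathcal F_d$ is the restriction of a query in $\mathcal F_{d+1}$ to the hyperplane $x_{d+1}=0$.

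**Corollary 5.2** (Dichotomy). *Assume one-way functions. Let $(\mathcal F_d)$ be a nested sequence of rotation-invariant classes of 1-Lipschitz queries. Fix $\varepsilon\in(0,1)$ and let $\delta=n^{-2}$. The following are equivalent.*

1. *Every query in every $\mathcal F_d$ is quadratic on each sphere centered at the origin.*
2. *Algorithm 1 has worst-case expected error $\widetilde O(d^{3/2}/n)$.*
3. *For some $C,c>0$, a polynomial-size family of DP synthesizers has worst-case expected error at most $Cd^Cn^{-c}$.*

**Examples.** The lower bounds below use the assumptions of Corollary 5.1. Appendix A.6 contains the calculations.

| IPM or query class | Worst-case error in polynomial time |
|---|---|
| Max-sliced $W_1$; 2-means cost; 1-median cost; logistic loss | At least $1/\mathrm{polylog}(n)$ |
| Sliced $W_1$ | $d^{-1/2}$, up to a polylogarithmic factor |
| Gaussian MMD with bandwidth $\sigma\ge1$ and $\sigma^{-3}\ge\Gamma$ | $\sigma^{-3}$, up to a polylogarithmic factor |
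| $\lVert x-c\rVert^p$ for $c\in\mathbb B$ and fixed $p\ge1$ | $O(\Gamma)$ if $p\in\{2,4\}$; otherwise at least $1/\mathrm{polylog}(n)$ |

The second row shows that the sliced rate $\widetilde O((n\varepsilon)^{-1/2})$ of Rosenblatt et al. (2026) has no polynomial-time implementation in the worst case. For 2-means, the second part of Theorem 3.1 needs only one-way functions and rules out accuracy $d^{-\eta}$ from polynomially many records, for every fixed $\eta>0$. This settles the Euclidean case of the two-center question of Ghazi et al. (2026a) at inverse-polynomial accuracy.

**The logarithmic losses.** The factor $(\log n)^C$ cannot be replaced by a constant. Boedihardjo et al. (2022) efficiently preserve third moments with error $O(\sqrt{\log\log n/\log n})$ when $n$ is a sufficiently large power of $d$, although the cubic queries have constant $\tau$. Some lower bound on $d$ is also needed, since in fixed dimension even $W_1$ has a polynomial rate.

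## 6 Conclusion

For rotation-invariant Lipschitz IPMs on the ball, the computational cost of private synthesis is the distance of the queries from quadratics on spheres. Under subexponential one-way functions and in high dimension, this holds up to a polylogarithmic factor and an additive noise term, and one PE algorithm attains it for all such classes. Better surrogates or variation mechanisms can therefore improve the worst case only within these margins.

Our lower bound uses cryptographically constructed datasets, so it does not limit PE on data with additional structure. We also leave open the best power of $\log n$, the optimal error when $\tau(\mathcal F)<\Gamma$, and a corresponding characterization without rotation invariance.

## A Missing proofs

We use the following standard facts about spherical harmonics (Stein & Weiss, 1971, Chapter IV).

- Harmonics of different degrees are orthogonal, and those of degrees $0,1,2$ span the quadratics on the sphere.
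- On $\mathbb S^k$, the degree-$\ell$ harmonics form a space of dimension at most $(k+1)^\ell$. The Laplacian acts on it as $-\lambda_\ell$, where $\lambda_\ell=\ell(\ell+k-1)$.
- The squares of an orthonormal basis of one such space sum, at every point, to its dimension.
- Within each degree, the harmonics fixed by all rotations about a given axis form a line.

### A.1 Proof of Proposition 3.1

We first work on one sphere in $\mathbb R^{k+1}=\mathbb Re_0\oplus\mathbb R^k$. Throughout, $z$ is uniform on $\mathbb S^{k-1}$.

**Lemma A.1.** *Let $k\ge3$, and let $g:\mathbb S^k\to\mathbb R$ be 1-Lipschitz with $\alpha=E_2(g)>0$. Define*

$$\beta:=\sup\big|\mathbb E_z\,H(z)\,g\big(U(e_0\cos b+z\sin b)\big)\big|,$$

*where the supremum is over $U\in SO(k+1)$, $b\in\mathbb R$, and $H\in\mathcal H_k$ with $\|H\|_2=1$. Then*

$$\beta\ge\frac{c\,\alpha}{k^{32}\log^4(32k/\alpha^2)}.$$

*Proof.* We use $\beta$ to bound third derivatives of $g$ at every smoothing scale, and then integrate over the scales.

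**Smoothing.** Regard functions on $\mathbb S^k$ as functions on $SO(k+1)$ through $U\mapsto Ue_0$. A skew-symmetric matrix $X$ acts on functions on the group by

$$X\varphi(U)=\frac{d}{db}\varphi(Ue^{bX})\Big|_{b=0}.$$

Put $X_i=e_ie_0^\top-e_0e_i^\top$ and $X_z=\sum_iz_iX_i$. Then $e^{bX_z}e_0=e_0\cos b+z\sin b$.

Let $\Delta$ be the sum of the squares of the operators associated with $e_je_i^\top-e_ie_j^\top$, for $0\le i<j\le k$. This is a bi-invariant Laplacian, and it acts on functions on $\mathbb S^k$ as the spherical Laplacian. Its semigroup $P_t=e^{t\Delta}$ has the form $P_t\varphi(U)=\mathbb E\,\varphi(V_tU)$ for a random rotation $V_t$. In particular, $P_t$ commutes with each $X_z$.

The usual variance identity (Bakry et al., 2014, Section 4.7), commutation and Jensen's inequality give

$$P_t(\varphi^2)-(P_t\varphi)^2=2\int_0^tP_s|\nabla P_{t-s}\varphi|^2\,ds\ \ge\ 2t\,(X_zP_t\varphi)^2.$$

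Splitting $t$ into $j$ equal parts, we obtain, for any unit vectors $z^1,\dots,z^j$,

$$\|X_{z^1}\cdots X_{z^j}P_t\varphi\|_\infty\le\Big(\frac j{2t}\Big)^{j/2}\|\varphi\|_\infty.\tag{1}$$

**Third derivatives.** Write a unit-norm $H\in\mathcal H_k$ as $\sum H_{ijl}z_iz_jz_l$, with a symmetric traceless coefficient tensor. Set

$$D_H:=\sum H_{ijl}X_iX_jX_l,\qquad K:=k(k+2)(k+4).$$

The sixth moments of $z$ are the Gaussian sixth moments divided by $K$. Only six pairings survive contraction with a traceless tensor, so $\mathbb E[H(z)z_iz_jz_l]=6H_{ijl}/K$. It follows that

$$\mathbb E[H(z)X_z^3]=\frac6KD_H,\qquad \sum H_{ijl}^2=\frac K6,\qquad \sum|H_{ijl}|\le K.\tag{2}$$

Also $\mathbb E[H(z)X_z^j]=0$ for $j\le2$.

Let $T_b\varphi(U):=\mathbb E_zH(z)\varphi(Ue^{bX_z})$. If $q$ is quadratic, then $T_bq=0$ for all $b$. Differentiating three times at $b=0$ shows that $D_Hq=0$. Since $P_t$ preserves quadratics, neither $T_bP_tg$ nor $D_HP_tg$ changes when we subtract from $g$ its best quadratic approximation. The residual has uniform norm $\alpha$. Applying Taylor's theorem to it, with (1) for $j=4$, gives

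$$\Big\|T_bP_tg-\frac{b^3}KD_HP_tg\Big\|_\infty\le\frac{b^4\alpha}{6t^2}\qquad(b,t>0).$$

Because $P_t$ averages rotations, $\|T_bP_tg\|_\infty\le\beta$. Take $b=\vartheta\sqrt t$, with $\vartheta>0$ to be chosen later. Then

$$\|D_HP_tg\|_\infty\le Kt^{-3/2}Q,\qquad Q:=\frac\beta{\vartheta^3}+\vartheta\alpha.\tag{3}$$

**An operator identity.** Let $H_1,\dots,H_N$ be an orthonormal basis of $\mathcal H_k$. We claim that, on smooth functions on $\mathbb S^k$,

$$A:=\frac1N\sum_{i=1}^ND_{H_i}^2=\Delta(\Delta+\lambda_1)(\Delta+\lambda_2).\tag{4}$$

The sum does not depend on the basis, so it commutes with right translation by the stabilizer $SO(k)$ of $e_0$. It also commutes with left translations. It therefore defines a rotation-invariant differential operator on $\mathbb S^k$.

Every such operator is a polynomial in $\Delta$. Indeed, its principal symbol at $e_0$ is an $SO(k)$-invariant homogeneous polynomial, hence a multiple of some $\|\xi\|^{2j}$. Subtracting that multiple of $\Delta^j$ lowers the order, and we can repeat.

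The principal symbol of $A$ is $N^{-1}\sum_iH_i(\xi)^2=\|\xi\|^6$, so $A$ is a monic cubic in $\Delta$. It annihilates quadratics, so its roots are $0,-\lambda_1,-\lambda_2$. This proves (4).

Write $D_H^2P_t=(D_HP_{t/2})^2$. Bounding the inner factor by (3), and the outer factor by (1) and (2), yields

$$\|AP_tg\|_\infty\le K(3/t)^{3/2}\cdot K(2/t)^{3/2}Q\le15K^2Q\,t^{-3}.\tag{5}$$

**Decay at large times.** Let $\psi$ be a continuous function on $\mathbb S^k$ orthogonal to the quadratics, and put $\rho=(k+1)e^{-2(k+2)s}$. For $\ell\ge3$ we have $\lambda_\ell\ge\ell(k+2)$. Expanding in harmonics and applying Cauchy–Schwarz gives

$$\|P_s\psi\|_\infty\le\Big(\sum_{\ell\ge3}\rho^\ell\Big)^{1/2}\|\psi\|_2.$$

Use this when $\rho\le1/2$, and use $\|P_s\psi\|_\infty\le\|\psi\|_\infty$ otherwise. In both cases $\|P_s\psi\|_\infty\le3\rho^{3/2}\|\psi\|_\infty$.

Take $\psi=AP_{t/4}g$ and $s=3t/4$. Since $\frac94(k+2)\ge2k+3=\lambda_2+1$, inequality (5) gives

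$$\|AP_tg\|_\infty\le Ck^8Q\,t^{-3}e^{-(\lambda_2+1)t}.\tag{6}$$

**Integrating over scales.** Let $\chi$ be the convolution on $[0,\infty)$ of the functions $1$, $e^{\lambda_1t}$ and $e^{\lambda_2t}$. Then $0\le\chi(t)\le\frac12t^2e^{\lambda_2t}$, and for $\lambda>\lambda_2$,

$$\int_0^\infty\chi(t)e^{-\lambda t}\,dt=\frac1{\lambda(\lambda-\lambda_1)(\lambda-\lambda_2)}.$$

Let $\Pi$ be the orthogonal projection onto the quadratics. For $0<t_0\le1/2$,

$$(I-\Pi)P_{t_0}g=-\int_0^\infty\chi(t)\,AP_{t+t_0}g\,dt.$$

To verify this, note that the integral converges uniformly by (6), and that both sides have the same harmonic coefficients by (4). With $L=\log(1/t_0)$, we conclude that

$$\|(I-\Pi)P_{t_0}g\|_\infty\le Ck^8Q\int_0^\infty\frac{e^{-t}}{t+t_0}\,dt\le C_1k^8LQ$$

for an absolute constant $C_1$.

For $x\in\mathbb S^k$ we have $\mathbb E\|V_tx-x\|^2=2-2e^{-kt}\le2kt$. As $g$ is 1-Lipschitz, $\|g-P_{t_0}g\|_\infty\le\sqrt{2kt_0}$. Comparing $g$ with the quadratic $\Pi P_{t_0}g$ therefore gives

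$$\alpha\le\sqrt{2kt_0}+C_1k^8L\Big(\frac\beta{\vartheta^3}+\vartheta\alpha\Big).$$

Choose $t_0=\alpha^2/(32k)$, which is allowed because $\alpha\le1$, and $\vartheta=(4C_1k^8L)^{-1}$. The two terms without $\beta$ are each $\alpha/4$. Hence $\alpha/2\le64(C_1k^8L)^4\beta$. ∎

*Proof of Proposition 3.1.* Choose $r$ so that $g(u)=f(ru)$ has $E_2(g)=\tau$ on $\mathbb S^{d-1}$. Let $\eta$ be the largest value of $E_2$ among the restrictions of $g$ to great circles. We first show that

$$\eta\ge c\tau/\log d.\tag{7}$$

We use the following theorem of Brudnyi & Kalton (2000, Section 4). Every continuous $G:\mathbb B\to\mathbb R$ is uniformly within

$$C\log(d+1)\sup_{x,\,x+3v\in\mathbb B}|G(x+3v)-3G(x+2v)+3G(x+v)-G(x)|$$

of a quadratic polynomial, where $C$ is absolute.

Extend $g$ to the ball by $G(su)=s\,g_{\rm odd}(u)+s^2g_{\rm even}(u)$, for $0\le s\le1$ and unit $u$. On any great circle, $g$ is within $\eta$ of $q_1+q_2$, where $q_1$ is linear and $q_2$ is a quadratic form. The constant term has been absorbed into $q_2$. Taking odd and even parts shows that $G$ is within $2\eta$ of $q_1+q_2$ on the corresponding disc. Every segment in $\mathbb B$ lies in such a disc, so every third difference of $G$ is at most $16\eta$. Since $G=g$ on the sphere, (7) follows.

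Now restrict $g$ to the unit sphere of a $(k+1)$-dimensional subspace containing a worst great circle. This restriction is 1-Lipschitz and has $E_2\ge\eta$. Lemma A.1 gives a cubic coefficient of size at least $c\tau/(k^{32}\log^5(2d/\tau))$. It is a coefficient of $f$ on a sphere of the form $w+\{u\in E:\|u\|=r|\sin b|\}$, where $\dim E=k$ and $w\perp E$. A rotation carrying $\mathbb R^k\times\{0\}$ to $E$ completes the proof. ∎

### A.2 Proof of Lemma 3.1

*Proof.* Let $H_0=\pi_{(u^\star,w^\star)}/\beta$, which has unit norm, and set $\omega(U)=N\langle H_0\circ U,H\rangle$. Then $|\omega|\le N$. Also $\mathbb E\,\omega=0$, so $\Phi(0,w)=0$.

Fix $y=(u,w)$ with $u\ne0$, and let $\hat u=u/\|u\|$. Let $Z\in\mathcal H_k$ represent evaluation at $\hat u$, so that $Z(\hat u)=N$. For any rotation $V$ fixing $\hat u$, substituting $UV$ for $U$ shows that $\Phi(y)$ is unchanged when $H$ is replaced by $H\circ V^{-1}$. The average of these replacements is a multiple of $Z$, and evaluation at $\hat u$ identifies it as $H(\hat u)Z/N$. Therefore

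$$\Phi(y)=H(\hat u)\,\mathbb E_U\big[H_0(U\hat u)f(Uu,w)\big]=H(\hat u)\,\langle\pi_y,H_0\rangle.$$

The last inner product has absolute value at most $\beta$. It equals $\beta$ when $\|u\|=\|u^\star\|$ and $w=w^\star$. ∎

### A.3 Proof of Lemma 3.2

*Proof.* Let $p=s+1$. Introduce a variable $x_0$ and one variable $x_i$ per wire. Consider the following quadratic forms:

- $x_i^2-x_0^2$ for each wire $i$;
- $(x_0+x_i)(x_0+x_j)-2x_0(x_0-x_l)$ for each gate with inputs $i,j$ and output $l$;
- $x_0(x_0-x_{\rm out})$ for the output wire.

For a sign vector, read wire $i$ as true when $x_i=x_0$. All the forms vanish exactly when the wire values are an accepting computation. Each form has integer coefficients whose absolute values sum to at most $8$, and its symmetric matrix has Frobenius norm at most $5$.

Let $W$ be the space of symmetric $p\times p$ matrices orthogonal to all these matrices, and let $P$ be the orthogonal projection onto $W$. On $\mathbb R^k=\mathbb R^p\times\mathbb R^p\times\mathbb R^{p\times p}$, define

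$$H(x,y,Z):=3^{3/2}\,\langle Z,P(xy^\top)\rangle.$$

This cubic has degree at most one in each coordinate, so it is harmonic. On the unit sphere $\|x\|\|y\|\|Z\|_F\le3^{-3/2}$, so $|H|\le1$.

**Completeness.** Let $\zeta\in\{\pm1\}^p$, with $\zeta_0=1$, describe the computation on an accepted input. Encode the input by $x=y=\zeta/\sqrt{3p}$ and $Z=\zeta\zeta^\top/(\sqrt3\,p)$. This is a unit vector, and $H=1$ there because $\zeta\zeta^\top\in W$.

**Soundness.** Suppose $|H(x,y,Z)|\ge1-\gamma$ at a unit vector, and normalize $x,y$ to $\hat x,\hat y$. Then $\|P(\hat x\hat y^\top)\|_F\ge1-\gamma$, so $\hat x\hat y^\top$ is within $\eta=\sqrt{2\gamma}$ of $W$.

Its antisymmetric part is orthogonal to $W$ and has squared norm $(1-\langle\hat x,\hat y\rangle^2)/2$. Thus $\hat y$ is within $2\eta$ of one of $\pm\hat x$, and $\hat x\hat x^\top$ is within $3\eta$ of $W$. For $\xi=\sqrt p\,\hat x$, each listed form $q$ consequently satisfies

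$$|q(\xi)|\le15p\eta\le1/50.$$

The squares $\xi_i^2$ average to one, and each is within $1/50$ of $\xi_0^2$. Hence $|\xi_i-\mathrm{sign}(\xi_i)|\le|\xi_i^2-1|\le1/25$, and

$$|q(\mathrm{sign}\,\xi)|\le\frac1{50}+8\Big(\Big(\frac{26}{25}\Big)^2-1\Big)<1.$$

The left side is an integer, so it is zero. The decoder reads the input wires from $\mathrm{sign}(x)$. ∎

### A.4 Proof of Theorem 3.1

*Proof.* **Parameters.** For every verification key, signature verification is a NAND circuit on a message and a signature. Pad these circuits to a common number $s=\mathrm{poly}(\kappa)$ of wires, and take $k,\gamma$ from Lemma 3.2.

Under subexponential security, choose $\kappa=\lceil(\log n)^{C_0}\rceil$ with $C_0=\max\{2,2/c'\}$. Under ordinary security, choose $\kappa=\lceil n^{\eta'}\rceil$, with $\eta'>0$ small enough that $k\le n^{\eta/40}$. In either case, for large $n$, circuits of any fixed polynomial size in $n$ forge with probability at most $1/20$. We also have $n^{a+2}2^{-\kappa}\le1/20$, and $k<d$ if the constant $C$ in the theorem is large enough.

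By Proposition 3.1, after replacing $f$ with one of its rotations,

$$\beta:=\beta_k(f)\ge\frac{c\,\tau(f)}{k^{32}\log^5n}.$$

Let $(u^\star,w^\star)$ attain this maximum. It does not depend on the key.

**The dataset.** Draw a key pair and independent uniform messages $\mu_1,\dots,\mu_n\in\{0,1\}^\kappa$, and sign each message. The $i$th record of $S$ is

$$\big(\|u^\star\|\,\mathrm{Enc}(\mu_i,\mathrm{sig}_i),\ w^\star\big),$$

rounded to an admissible input in $\mathbb B$ at distance at most $n^{-50}$. A circuit of size $\mathrm{poly}(n)$ computes these records from the verification key and the signed messages, with approximations to $\|u^\star\|$ and $w^\star$ built in. It never evaluates $f$.

**The output rarely contains a signature.** Apply $\mathrm{Dec}$ to the first $k$ coordinates of each record of $\mathcal A(S)$. Let $\mathcal E$ be the event that some decoded pair passes verification. The whole experiment can be run with a signing oracle. Hence the probability of a valid pair whose message is not among the $\mu_i$ is at most $1/20$.

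Let $S^{(i)}$ be $S$ with its $i$th record replaced by the origin. The message $\mu_i$ is independent of the keys and of $S^{(i)}$, and the output has at most $n^a$ records. Thus $\mu_i$ is decoded from $\mathcal A(S^{(i)})$ with probability at most $n^a2^{-\kappa}$.

Apply DP for each fixed choice of keys, messages and signatures, and then average. The probability that $\mu_i$ is decoded from $\mathcal A(S)$ is at most $e^\varepsilon n^a2^{-\kappa}+\delta$. Summing over $i$ gives

$$\Pr(\mathcal E)\le\frac1{20}+n^{a+2}2^{-\kappa}+n\delta\le\frac15.$$

Fix a key pair and a dataset $S$ for which this bound holds over the randomness of $\mathcal A$ alone.

**Bias.** Let $H$ be the cubic of Lemma 3.2 for this key, and let $\Phi$ be given by Lemma 3.1. Each unrounded record has $\Phi=\beta$, and $\Phi$ is $N$-Lipschitz. So $\Phi(S)\ge\beta-Nn^{-50}$.

Every point of $\mathbb B$ has $\Phi\le\beta$. Outside $\mathcal E$, every output record has $\Phi\le(1-\gamma)\beta$, by soundness of the decoder. Therefore

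$$\Phi(S)-\mathbb E\,\Phi(\mathcal A(S))\ge\frac45\gamma\beta-Nn^{-50}.$$

Since $\Phi=\mathbb E_U[\omega(U)f_U]$ with $|\omega|\le N$, some $U$ satisfies

$$\big|f_U(S)-\mathbb E\,f_U(\mathcal A(S))\big|\ge\frac{4\gamma\beta}{5N}-n^{-50}\ge\frac{c\,\tau(f)}{k^{36}\log^5n}.$$

The last step uses $N\le k^3$, $k\le n$ and $\tau(f)\ge1/n$. The two choices of $\kappa$ give the two statements of the theorem. ∎

### A.5 Proofs of Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* Take an orthonormal eigenbasis $w_1,\dots,w_{d+1}$ of $M^{1/2}JM^{1/2}$, and set $v_j=M^{1/2}w_j$. Then

$$\sum_jv_jv_j^\top=M,\qquad v_i^\top Jv_j=0\ \ (i\ne j),\qquad \sum_jv_j^\top Jv_j=0.$$

Let $(\epsilon_{lj})$ be a Hadamard matrix whose order $p$ is a power of two with $d+1\le p<2(d+1)$. The vectors $b_l=p^{-1/2}\sum_{j\le d+1}\epsilon_{lj}v_j$ satisfy $\sum_lb_lb_l^\top=M$ and $b_l^\top Jb_l=0$. Each nonzero $b_l$ is therefore $a_l(1,u_l)$ for a unit vector $u_l$. Take $p_l=a_l^2$. ∎

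*Proof of Theorem 4.1.* **Privacy and time.** A record contributes a matrix of Frobenius norm $2/n$ to at most $h$ releases. The Euclidean sensitivity of Step 1 is thus at most $4\sqrt h/n$. For $\varepsilon<1$, the Gaussian mechanism is $(\varepsilon,\delta)$-DP once its standard deviation exceeds the sensitivity times $\sqrt{2\log(1.25/\delta)}/\varepsilon$ (Dwork & Roth, 2014, Theorem 3.22). Our choice of $\varsigma$ satisfies this, and all later steps are post-processing. Step 3 is a semidefinite program of polynomial size. The remaining steps use polynomially many operations.

**Moment error.** Let $\nu$ be the weighted dataset in Step 4 before rounding. Its shell moments are the $M_i'$. Put

$$\Lambda:=\max_i\Big\|\sum_{j\le i}\big(M_j(S)-M_j'\big)\Big\|_{\mathrm{op}}.$$

The noise in each $\widehat C_i$ has independent Gaussian entries with a common variance of at most $h\varsigma^2$. The true moments are feasible in Step 3. The Gaussian operator-norm bound and Gaussian concentration therefore give

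$$\mathbb E\Lambda\le2\varsigma\sqrt h\,\big(2\sqrt{d+1}+\sqrt{2\log n}\big)+\frac1n.\tag{8}$$

**From moments to queries.** A quadratic $q$ on the unit sphere can be written uniquely as $u^\top Bu+\langle b,u\rangle$ with $B$ symmetric. Its even and odd parts show that $\|B\|_{\mathrm{op}},\|b\|\le\|q\|_\infty$. Hence $q(u)=(1,u)^\top A_q(1,u)$ for a matrix $A_q$ that is linear in $q$ and has $\|A_q\|_{\mathrm{op}}\le\frac32\|q\|_\infty$.

Fix a 1-Lipschitz $f$. We may assume $f(0)=0$. Set $\rho=\max\{1,\lceil n\tau(f)\rceil\}/n$, so that $\tau(f)\le\rho\le\tau(f)+1/n$. For the analysis only, group the shells into $R=\lceil1/\rho\rceil$ consecutive blocks with outer radii $r_j=\min\{j\rho,1\}$. Let $q_j$ be a best quadratic approximation to $f(r_j\,\cdot)$. For $x$ in block $j$,

$$|f(x)-q_j(u(x))|\le2\rho.$$

Moreover $\|q_j-q_{j+1}\|_\infty\le3\rho$ and $\|q_R\|_\infty\le2$, so

$$\|q_R\|_\infty+\sum_{j<R}\|q_j-q_{j+1}\|_\infty\le5.$$

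Let $F_j$ be the difference between the moment matrices of $S$ and $\nu$, summed over the first $j$ blocks. Then $F_0=0$ and $\|F_j\|_{\mathrm{op}}\le\Lambda$. Summation by parts, with $|\langle A,F\rangle|\le(d+1)\|A\|_{\mathrm{op}}\|F\|_{\mathrm{op}}$, yields

$$|f(S)-f(\nu)|\le4\rho+\Big|\sum_{j=1}^R\langle A_{q_j},F_j-F_{j-1}\rangle\Big|\le4\tau(f)+\frac4n+\frac{15}2(d+1)\Lambda.\tag{9}$$

The dataset $\nu$ has at most $2(d+1)n$ atoms, and $|f|\le1$. Rounding its weights thus changes $f(\nu)$ by at most $1/n$.

**Evolution.** Fix an anchor $z$, let $y$ be its current record, and put $r=\|y-z\|$. This distance never increases, because $y$ remains in the pool.

If $r\ge1/n$, some scale $\sigma$ lies in $[r/(40d),r/(20d)]$. For the corresponding Gaussian vector $\xi$, the event $\langle\xi,y-z\rangle\le-r$ has probability greater than $0.15$. The event $\|\xi\|^2>20d$ has probability at most $0.05$. So, with probability at least $1/10$,

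$$\|y+\sigma\xi-z\|^2\le r^2-2\sigma r+20d\sigma^2\le\Big(1-\frac1{40d}\Big)r^2.$$

Projection onto $\mathbb B$ and nearest-neighbor selection can only reduce this distance. Hence the expectation of $r^2\mathbf 1\{r\ge1/n\}$ contracts by a factor $1-1/(400d)$ in each round. After $T$ rounds,

$$\mathbb E\,r^2\le4e^{-T/(400d)}+n^{-2}\le2n^{-2}.$$

The average distance from the final records to their anchors therefore has expectation at most $\sqrt2/n$. This distance bounds the additional error of every 1-Lipschitz query. Inequality (9) also holds for all such queries simultaneously, so combining it with (8) proves the theorem. ∎

### A.6 Proofs for Section 5

*Proof of Corollary 5.1.* The upper bound follows from Theorem 4.1. The lower bound is trivial if $\tau(\mathcal F)<2/n$. Otherwise, apply Theorem 3.1 to a query with $\tau(f)\ge\tau(\mathcal F)/2$, and increase $C$ to absorb the factor two. ∎

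*Proof of Corollary 5.2.* Theorem 4.1 gives (1)⇒(2). Running Algorithm 1 to polynomially many bits of precision gives (2)⇒(3).

If (1) fails, nestedness provides $\tau_0>0$ such that every $\mathcal F_d$ with $d$ large contains a query with $\tau(f)\ge\tau_0$. Take $d=\lceil n^\eta\rceil$. Theorem 3.1 gives error at least $\tau_0n^{-\eta}$, whereas (3) gives error $O(n^{C\eta-c})$. These contradict each other for $\eta<\min\{1,c/(C+1)\}$ and large $n$. ∎

**Classes with constant $\tau$.** Take centers and predictors in $\mathbb B$. The four classes in the first row of the table contain, respectively, all rotations of

$$|x_1|,\qquad \min_\pm\|x\pm e_1\|^2,\qquad \|x-e_1\|,\qquad \log(1+e^{-x_1}).$$

Each is $O(1)$-Lipschitz. On the circle $(\cos\phi,\sin\phi,0,\dots,0)$, each is an even function of $\phi$ that is not quadratic in $\cos\phi$. Its distance from the quadratics on that circle is a positive constant independent of $d$. Theorem 3.1 applies after rescaling.

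**Sliced Wasserstein distance.** For uniform $\theta\in\mathbb S^{d-1}$,

$$\mathbb E_\theta|\langle\theta,x-c\rangle|=c_d\|x-c\|,\qquad c_d=\mathbb E|\theta_1|\ge\frac1{2\sqrt d}.$$

Each integrand is a 1-Lipschitz function of $\langle\theta,x\rangle$. Sliced $W_1$ is therefore at least $c_d$ times the 1-median discrepancy, which gives the lower bound. Any two datasets in $\mathbb B$ are within $2c_d\le2/\sqrt d$ in sliced $W_1$.

**Gaussian MMD.** The unit ball of the function space with kernel $e^{-\|x-y\|^2/(2\sigma^2)}$ consists of the functions

$$f(x)=e^{-\|x\|^2/(2\sigma^2)}\sum_{j\ge0}\frac{\langle T_j,x^{\otimes j}\rangle}{\sigma^j\sqrt{j!}},\qquad \sum_j\|T_j\|_F^2\le1.$$

These functions are $1/\sigma$-Lipschitz. The prefactor is constant on each centered sphere. By Cauchy–Schwarz, the terms with $j\ge3$ contribute at most $\sigma^{-3}$ on $\mathbb B$. Conversely, taking $T_3=e_1^{\otimes3}$ and all other tensors zero gives $\tau(f)\ge c\sigma^{-3}$. Hence $\tau(\mathcal F)=\Theta(\sigma^{-3})$.

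**Powers of the distance.** On the sphere of radius $r$,

$$\|x-c\|^p=\big(r^2+\|c\|^2-2\langle c,x\rangle\big)^{p/2},$$

which is quadratic for $p\in\{2,4\}$. For every other $p\ge1$, the function $(2-2\cos\phi)^{p/2}$ is not quadratic in $\cos\phi$. The query with $c=e_1$ then has $\tau$ bounded below by a positive constant depending only on $p$, and Theorem 3.1 applies after rescaling. ∎
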